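# Funnel control of minimum phase systems under undetected output measurement losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking with prescribed performance when the sensor fails without notice: on unknown time intervals, the measured output and its derivatives are replaced by arbitrary values. The systems have known relative degree, a constant high-frequency gain with positive definite symmetric part, exponentially stable linear internal dynamics, and perturbations that grow at most linearly in the output and its derivatives. Beyond this, only a bound on the data is known.

If the losses last at most $\Delta$ and are at least $\delta$ apart, then one controller can keep all signals bounded and restore the funnel within a prescribed short delay after each loss if, and only if, $\delta>\Delta$. If only the frequency of the losses and their average share $\rho$ of time are bounded, such immediate recovery is in general impossible. We prove that for $\rho<\min\{\sigma,1/2\}$ the funnel can be guaranteed, with bounded signals and the same delay, whenever correct measurements fill a share $\sigma$ of every backward time window. For $\rho>\sigma$ or $\rho\ge1/2$, no causal controller achieves this once sufficiently long bursts are allowed. None of these thresholds depends on the internal dynamics.

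*Keywords:* funnel control, measurement losses, sensor faults, minimum phase, fundamental limitations

## 1. Introduction

A sensor that has lost its signal does not always report this. It may freeze, drift, repeat old data or deliver values chosen by an attacker. Such failures are dangerous for funnel control [2, 3], which confines the tracking error of an unknown system to a prescribed region by raising the gain near its boundary. A false reading can trigger an arbitrarily large input. On the other hand, a large reading cannot simply be discarded, since it may be the correct report of an excursion that earlier false readings concealed. We ask how much of this a controller can tolerate and how quickly it can recover.

Funnel control under measurement losses was introduced by Berger and Lanza [1] for linear minimum phase systems. Their controller receives an availability function, which tells it at each instant whether the measurement is valid. It also needs bounds on the durations of loss and availability that depend strongly on the internal dynamics. They ask for better bounds and for an extension to nonlinear systems. Losses are likewise detectable in the denial-of-service framework of De Persis and Tesi [4], where a model-based predictor tolerates any loss share below one [5]. Recent event-triggered funnel control [6] relies on the samples it receives, and fault tolerant funnel control [7] concerns the actuators.

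Results on undetected corruption use other resources. Fawzi, Tabuada and Diggavi [8] assume a known linear model and redundant sensors, fewer than half of which are attacked. Jovanov and Pajic [9] assume that some messages are authenticated. Chen, Koehler, Moitra and Yau [10] tolerate any share below one half of corrupted time steps, in state estimation for a known, uniformly stable linear system with randomly located corruptions. Prescribed performance designs such as [11] treat structured attacks with unknown weights. We know of no funnel guarantee for an unknown, possibly unstable system whose entire measurement can be falsified at unknown times.

We give such a guarantee, with matching impossibility results. The system class contains that of [1] and allows perturbations of linear growth. The designer needs a bound on the data, but neither a model nor the system order.

* In the loss model of [1], the availability function can be dispensed with exactly when $\delta>\Delta$ (Theorem 4.1). This includes every pair $(\Delta,\delta)$ admitted in [1] for systems with internal dynamics.
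* In the averaged model of [4], there is a trade-off between the loss share $\rho$ and the share $\sigma$ of correct data after which the funnel is restored. When bursts of any bounded length are allowed, the dividing line is $\rho=\min\{\sigma,1/2\}$ (Theorem 4.2).

The necessity of a majority of correct data is a familiar indistinguishability argument, cf. [8]. The new statements are that a majority suffices without a model, however long the bursts and however strong the internal dynamics, and that the speed of recovery has a threshold of its own.

The design in Section 3 adapts several known ideas. It uses a saturated funnel controller, cf. [12], whose saturation level grows geometrically, like the zooming in [13]. The level is counted from a past time slot, and failed tests move this slot backwards, as in backtracking for noisy search and interactive coding [14, 15]. The internal dynamics are compensated by least squares extrapolation of past inputs; see [16] for this way of extrapolating analytic functions. Section 4 states the results and Section 5 gives examples. The proofs are in the appendix.

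**Nomenclature.** $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_\infty$ is the essential supremum norm, and $|E|$ is the Lebesgue measure of $E\subseteq\mathbb R$. The space $\mathcal W^{r,\infty}$ consists of functions whose weak derivatives up to order $r$ are essentially bounded.

## 2. Problem formulation and system class

### 2.1. System class

We consider systems

$$
\begin{aligned}
y^{(r)}(t)&=S\eta(t)+f(t,x(t),\eta(t))+\Gamma u(t),\\
\dot\eta(t)&=Q\eta(t)+g(t,x(t),\eta(t)),
\end{aligned}\tag{1}
$$

where $u(t),y(t)\in\mathbb R^m$ and $x=(y,\dot y,\dots,y^{(r-1)})$. The internal state $\eta$ is not measured. Its dimension is finite, unknown and possibly zero.

**Definition 1.** For $c\ge1$, system (1) belongs to $\Sigma_{m,r}(c)$ if

* (A1) $\|\Gamma\|\le c$ and $v^\top\Gamma v\ge\|v\|^2/c$ for all $v\in\mathbb R^m$;
* (A2) $\|S\|,\|Q\|\le c$ and $\|\exp(Qt)\|\le c\exp(-t/c)$ for $t\ge0$;
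* (A3) $f,g$ are measurable in $t$, continuous in $(x,\eta)$, and $\|f(t,x,\eta)\|+\|g(t,x,\eta)\|\le c(1+\|x\|)$.

Initial values and a reference $y_{\rm ref}\in\mathcal W^{r,\infty}(\mathbb R_{\ge0};\mathbb R^m)$ are *admissible* if $\|x(0)\|,\|\eta(0)\|\le c$ and $\|y_{\rm ref}^{(i)}\|_\infty\le c$ for $i=0,\dots,r$.

A linear system with strict relative degree $r$ can be transformed into (1), with $f$ linear in $x$ and $g$ linear in $y$ [17, Lem. 3.5]. If it is minimum phase and $\Gamma+\Gamma^\top>0$, it therefore belongs to $\Sigma_{m,r}(c)$ for large $c$. The class also allows bounded disturbances and time-varying nonlinear terms.

We write $e=y-y_{\rm ref}$, $x_{\rm ref}=(y_{\rm ref},\dots,y_{\rm ref}^{(r-1)})$ and $\mathbf e=x-x_{\rm ref}$.

### 2.2. Control objective

A *loss set* is a set $F\subseteq\mathbb R_{\ge0}$ such that the number $\#_F(s,t)$ of its connected components meeting $[s,t]$ is always finite. These components are the *losses*. The controller receives

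$$
z(t)=x(t)+\nu(t),\qquad \nu(t)=0\ \text{ for } t\notin F. \tag{2}
$$

Here $\nu$ is an arbitrary measurable function, with no bound on its size. Neither $F$ nor $\nu$ is known to the controller. Since all $\nu$ are allowed, this covers attackers who know the system, the controller and all signals.

A *controller* is a causal map $z\mapsto u$, which may use $y_{\rm ref}$. A *solution* on $[0,\omega)$ is a locally absolutely continuous pair $(x,\eta)$ that satisfies the closed-loop equations almost everywhere. It is *global* if $\omega=\infty$.

The funnel boundary is a continuously differentiable function $\psi:\mathbb R_{\ge0}\to(0,\infty)$ such that

$$
0\le-\dot\psi\le(\lambda-1)\psi\quad\text{for some }\lambda\ge1. \tag{3}
$$

These are the boundaries considered in [1]. In particular, $\psi$ may tend to zero.

Fix a delay $\tau>0$ and a share $\sigma\in[0,1)$. We call a time $t\ge\tau$ *recovered* if

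$$
F\cap[t-\tau,t]=\emptyset\qquad\text{and}\qquad \big|[s,t]\setminus F\big|\ge\sigma(t-s)\ \text{ for all } s\in[0,t]. \tag{4}
$$

For $\sigma=0$, this only asks that the sensor has been correct during the last $\tau$ time units. In general, a first loss of length $\ell$ is followed by recovered times after $\max\{\tau,\sigma\ell/(1-\sigma)\}$ time units without a further loss.

**Definition 2.** Let $\mathfrak F$ be a family of loss sets. A controller *solves problem* $\mathrm P(\mathfrak F,\sigma)$ if the following holds for every system in $\Sigma_{m,r}(c)$, all admissible data, every $F\in\mathfrak F$ and every $\nu$ as in (2).

* (O1) A global solution exists, and $x,\eta,u$ are bounded along every global solution.
* (O2) Every solution on $[0,\omega)$ satisfies $\|e(t)\|<\psi(t)$ at all recovered times $t<\omega$.

## 3. Controller design

### 3.1. Models for the losses

The *dwell-time family* $\mathfrak D(\Delta,\delta)$, with $\Delta,\delta>0$, follows [1]. It consists of the loss sets whose components have length at most $\Delta$ and mutual distance at least $\delta$.

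The *averaged family* $\mathfrak A(\rho,\kappa)$, with $\rho\in[0,1)$ and $\kappa>0$, follows [4]. It consists of the loss sets with

$$
|F\cap[s,t]|\le\kappa+\rho(t-s),\qquad \#_F(s,t)\le\kappa(1+t-s)\qquad(0\le s\le t). \tag{5}
$$

A large $\kappa$ permits long bursts and frequent losses.

### 3.2. Choice of design parameters

*Step 1.* Choose a slot length $h>0$ with $2\lambda h\le1$ and $3h\le\tau$.

*Step 2.* For $\mathfrak D(\Delta,\delta)$ with $\delta>\Delta$, decrease $h$ until $4h\le\delta-\Delta$, and set $A=\lfloor\Delta/h\rfloor+2$. For $\mathfrak A(\rho,\kappa)$ with $\rho<\min\{\sigma,1/2\}$, choose $\theta$ with $\rho<\theta<\min\{\sigma,1/2\}$ and decrease $h$ until

$$
2\kappa h<\theta-\rho,\qquad 2h\Big(\kappa+\frac{1+\kappa}{\tau}\Big)\le\sigma-\theta. \tag{6}
$$

*Step 3.* Set $\varepsilon=\psi/4$. Fix a smooth function $\chi:\mathbb R_{\ge0}\to[0,1]$ with $\chi=1$ near $0$ and $\chi=0$ on $[1/2,\infty)$.

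*Step 4.* Choose a large integer $N$ and set $\Lambda=(\log N)^N$. Only this step depends on $c$.

### 3.3. Feedback law

Let $t_n=nh$. We call $I_n=[t_n,t_{n+1})$ *slot* $n$. At time $t_n$ the controller selects an *anchor* $k(n)\in\{-1,\dots,n-1\}$ by one of the rules below. With the measured error $(\hat e_0,\dots,\hat e_{r-1})=z-x_{\rm ref}$, the control law on $I_n$ is

$$
\boxed{
\begin{aligned}
p_n(t)&=\chi\Big(\frac{t-t_n}{h}\Big)\sum_{i=0}^{r-1}\hat e_i(t_n)\frac{(t-t_n)^i}{i!},\\
w(t)&=\frac1{\varepsilon(t)}\sum_{i=0}^{r-1}\binom{r-1}{i}\lambda^{r-1-i}\big(\hat e_i(t)-p_n^{(i)}(t)\big),\\
u(t)&=P_{k(n)}(t)-\frac{w(t)}{\max\big\{1-\|w(t)\|^2,\ \|w(t)\|/\Lambda^{\,n-k(n)}\big\}}.
\end{aligned}}\tag{7}
$$

Here $P_{-1}=0$. For $k\ge0$, $P_k$ is the polynomial of degree less than $N$ that best approximates $u$ in $L^2$ on the second half of slot $k$.

The curve $p_n$ leads from the measured error to zero within half a slot. The last term in (7) is the usual funnel feedback $-w/(1-\|w\|^2)$, saturated at the level $\Lambda^{n-k(n)}$. It is defined and continuous for all $w\in\mathbb R^m$.

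Slot $n$ *passes* if $\|w(t)\|<1$ for all $t\in I_n$. Otherwise it *fails*.

**Rule D** (dwell-time family). Start in normal mode with a stored index $q=-1$. In a normal slot $n$, take $k(n)=n-1$. If a normal slot $n_0$ fails, then slots $n_0+1,\dots,n_0+A$ are *alarm slots*, all with the anchor $\max\{q,n_0-A-1\}$. After them, set $q=n_0+A$ and return to normal mode.

**Rule A** (averaged family). Let $k(n)$ be the largest $k\in\{0,\dots,n-1\}$ such that fewer than $\theta(n-k)$ of the slots $k,\dots,n-1$ failed. If there is none, let $k(n)=-1$.

**Remark 3.1.** Neither rule identifies the losses. An old anchor provides enough input to undo everything that false readings may have caused since then. A recent anchor limits what further false readings can do.

The polynomials prevent a second escalation, in which false readings excite $\eta$, a larger $\eta$ requires a higher saturation level, and a higher level makes false readings more harmful. Extrapolation reduces the influence of $\eta$ by a factor of the form $C^N/N!$. False readings cause an amplification by at most a fixed power of $\Lambda$. For large $N$ the factorial dominates.

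## 4. Main results

Throughout, $m,r\in\mathbb N$, $c\ge1$, $\tau>0$ and a boundary $\psi$ satisfying (3) are arbitrary.

**Theorem 4.1.** *Problem $\mathrm P(\mathfrak D(\Delta,\delta),0)$ is solvable if, and only if, $\delta>\Delta$. In that case the controller (7) with Rule D solves it for all sufficiently large $N$.*

**Theorem 4.2.** *Let $\rho,\sigma\in[0,1)$.*

* *(i) If $\rho<\min\{\sigma,1/2\}$, then for every $\kappa>0$ the controller (7) with Rule A solves $\mathrm P(\mathfrak A(\rho,\kappa),\sigma)$ for all sufficiently large $N$.*
* *(ii) If $\rho>\sigma$ or $\rho\ge1/2$, then for all sufficiently large $\kappa$ no controller solves $\mathrm P(\mathfrak A(\rho,\kappa),\sigma)$.*

In both positive statements, every solution extends to a global one. The bound on $x,\eta,u$ is uniform over the system class, the admissible data, the loss family and all $\nu$. The proofs are in Appendices B and C.

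The choice of $N$ uses the bound $c$. Some prior bound is unavoidable, however short and rare the losses are.

**Proposition 4.3.** *Let $y_{\rm ref}=0$ and $x(0)=0$. Suppose that, in the absence of losses, a controller achieves (O2) for $y^{(r)}=u+d(t)$ with every bounded measurable $d$. Let $F$ be a loss set with infinitely many components of positive length. Then there is $\nu$ as in (2) for which every global closed-loop solution of $y^{(r)}=u$ is unbounded.*

**Remark 4.4.** For systems with internal dynamics, the conditions of [1] include $2\mu M\Delta<1$ and $\exp(\mu\delta)\ge4M^2$, where $M\ge1$ and $\mu>0$ describe the decay of $\exp(Qt)$. They imply $\delta>\Delta$, so Theorem 4.1 covers all these cases without an availability function. In [1] the error lies in a widened and shifted funnel as soon as the signal returns. Here it obeys a uniform bound at all times and lies in the original funnel after the delay $\tau$.

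**Remark 4.5.** By the rising sun lemma of F. Riesz, the times in $[0,T]$ that violate the second condition in (4) have measure at most $|F\cap[0,T]|/(1-\sigma)$. For $F\in\mathfrak A(\rho,\kappa)$, the times that are not recovered therefore have upper density at most $\rho/(1-\sigma)+\kappa\tau$. In Theorem 4.2(i), this bound can be brought arbitrarily close to $\rho/(1-\rho)$.

**Remark 4.6.** The obstructions $\delta\le\Delta$ and $\rho\ge1/2$ occur for a single known linear time-invariant system. The obstruction $\rho>\sigma$ uses a time-varying uncertainty, which may be arbitrarily small. We do not claim it for the time-invariant subclass. The boundary case $\rho=\sigma<1/2$ is not decided here.

## 5. Examples

The mass-on-car system in [1, Sec. 5] is linear and minimum phase, with $r=2$ and $\Gamma=1/9$. The design given there uses $\Delta\le0.0501\,\mathrm s$, $\delta\ge18.8\,\mathrm s$ and detected losses. Theorem 4.1 applies to every pair with $\delta>\Delta$. This includes $\Delta=2\,\mathrm s$ and $\delta=3\,\mathrm s$, which [1] treats by simulation only, and the losses may be undetected.

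To illustrate Rule A, take $\theta=1/3$. Suppose slots $0,\dots,9$ are free of losses and pass. In slots $10,\dots,13$, false readings make the test pass while the true error grows. Correct readings then return. Slot $14$ has anchor $13$ and level $\Lambda$, and it may fail. If so, slot $15$ has anchor $11$ and level $\Lambda^4$. If it fails too, slot $16$ has anchor $9$ and level $\Lambda^7$, and it passes by Lemma 3 below. Four corrupted slots thus cause at most two failures, in agreement with the ratio $\theta/(1-\theta)$.

## 6. Conclusion

For the class $\Sigma_{m,r}(c)$, funnel control under undetected losses is governed by the timing of the losses alone. The threshold is $\delta=\Delta$ in the dwell-time model and $\rho=\min\{\sigma,1/2\}$ in the averaged model. The internal dynamics affect the required input, but not these thresholds.

The results concern feasibility. Our estimates for $N$ and for the input are very large, and we have not tested the controller numerically. It remains open to find the smallest input bound, to remove the frequency condition in (5), and to dispense with the output derivatives.

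## Appendix A. Technical lemmas

**Lemma 1.** *Let $J=[b-h/2,b]$ and $T\ge h$. Let $\Pi$ be the orthogonal projection of $L^2(J;\mathbb R^m)$ onto the polynomials of degree less than $N$. There is $C$, depending only on $h$ and $T$, such that for $|t-b|\le T$, all $\phi\in L^2(J;\mathbb R^m)$ and all smooth $v$,*

$$
\|(\Pi\phi)(t)\|\le C^N\max_{s\in J}\Big\|\int_s^b\phi\Big\|,\qquad
\|(\Pi v-v)(t)\|\le\frac{C^N}{N!}\max_{|s-b|\le T}\|v^{(N)}(s)\|.
$$

*Proof.* Let $X$ be the increasing affine map taking $J$ onto $[-1,1]$, and let $L_j$ be the Legendre polynomials. Then

$$
(\Pi\phi)(t)=\frac2h\sum_{j<N}(2j+1)L_j(X(t))\int_J\phi(s)L_j(X(s))\,\mathrm ds .
$$

On $[-1,1]$ we have $|L_j|\le1$ and $|L_j'|\le j^2$. Integration by parts bounds the integral by $(1+2j^2)\max_{s\in J}\|\int_s^b\phi\|$. The three-term recurrence gives $|L_j(X)|\le(3\max\{1,|X|\})^j$. This proves the first estimate.

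For the second, let $v_N$ be the Taylor polynomial of $v$ at $b$ of degree less than $N$. Then $\|v-v_N\|\le T^N\max\|v^{(N)}\|/N!$ on $[b-T,b+T]$. Apply the first estimate to $\Pi v-v=\Pi(v-v_N)-(v-v_N)$. ∎

**Lemma 2.** *Let $t\in I_n$ and $F\cap[t_n,t]=\emptyset$, and suppose $\|w\|\le1$ on $[t_n,t]$. Then $\xi=e-p_n$ satisfies $\|\xi^{(i)}\|\le(1+\lambda)^i\varepsilon$ on $[t_n,t]$ for $i=0,\dots,r-1$.*

*Proof.* Put $\xi_i=(\frac{\mathrm d}{\mathrm dt}+\lambda)^i\xi$. Then $\xi_i(t_n)=0$ for $i<r$, and $\xi_{r-1}=\varepsilon w$. If $\|\xi_{i+1}\|\le\varepsilon$, then by (3)

$$
\|\xi_i(s)\|\le\int_{t_n}^s\exp(-\lambda(s-s'))\,\varepsilon(s')\,\mathrm ds'\le\varepsilon(s)\int_{t_n}^s\exp(-(s-s'))\,\mathrm ds'\le\varepsilon(s).
$$

Hence $\|\xi_i\|\le\varepsilon$ for all $i<r$. The claim follows by expanding the powers of $\frac{\mathrm d}{\mathrm dt}=(\frac{\mathrm d}{\mathrm dt}+\lambda)-\lambda$. ∎

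On each slot, the input (7) is bounded, measurable in $t$ and continuous in $x$. The closed loop is thus a Carathéodory equation of linear growth. Proceeding slot by slot, we see that solutions exist and that every solution extends to a global one. It suffices to consider global solutions.

The following notions are used only in the analysis. A slot is *clean* if it does not meet $F$, and *corrupted* otherwise. It is *good* if it is clean and passes. The fictitious slot $-1$ counts as good. An index $k$ with $-1\le k<n$ is a *base* for $n$ if

$$
k(i)\ge k\ \text{ for all } k<i\le n,\qquad\text{and one of the slots } k,\dots,n-1\text{ is good.}
$$

**Lemma 3.** *Let $D\in\mathbb N$. There are $N_0$ and $C_0$, depending only on $r,c,\psi,\lambda,\chi,h,D$, such that the following holds for $N\ge N_0$ and any anchor rule. Consider a system in $\Sigma_{m,r}(c)$ with admissible data, any $F$ and $\nu$, and a global solution. Suppose each $i\in\{0,\dots,n\}$ has a base $k\ge i-D$. Then:*

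* *(i) $\|x\|,\|\eta\|,\|u\|\le C_0N!$ on $[0,t_{n+1})$.*
* *(ii) If $k(n)$ is a base for $n$, $t\in I_n$ and $F\cap[t_n,t]=\emptyset$, then $\|w\|<1$ on $[t_n,t]$. In particular, slot $n$ is then good if it is clean.*
* *(iii) If in (ii) also $n\ge1$ and slot $n-1$ is good, then $\|e(t)\|<\psi(t)$.*

*Proof.* The letter $C\ge1$ denotes constants that depend only on the listed quantities. Since $\Lambda=(\log N)^N$ and $N!\ge(N/3)^N$, each such constant satisfies

$$
C^N<\Lambda,\qquad C\Lambda^{D+1}\le N! \tag{8}
$$

for large $N$. We use finitely many instances of (8), and these determine $N_0$.

We show by induction that $\|\mathbf e\|\le\Lambda^{D+1}$ on $[0,t_{n+1}]$. Assume this bound on $[0,t_n]$. For $n=0$ it follows from (8). Variation of constants, (A2) and (A3) give

$$
\|\eta\|\le C\Lambda^{D+1}\le N!\quad\text{on }[0,t_n]. \tag{9}
$$

Let $k\ge n-D$ be a base for $n$, and let $j\in\{k,\dots,n-1\}$ be good. Put

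$$
b=t_{j+1},\qquad W=[t_{k+1},t_{n+1}],\qquad E=\Lambda^{n-k-1}.
$$

The interval $W$ has length at most $Dh$. We use Lemma 1 with $T=Dh$.

*Step 1. The polynomial $P_j$ compensates the internal dynamics.* Define

$$
v(t)=-\Gamma^{-1}S\exp(Q(t-b))\eta(b),\qquad \zeta(t)=\eta(t)-\exp(Q(t-b))\eta(b).
$$

Then

$$
e^{(r)}=\Gamma(u-v)+S\zeta+f-y_{\rm ref}^{(r)},\qquad \dot\zeta=Q\zeta+g,\qquad\zeta(b)=0, \tag{10}
$$

where $\|f-y_{\rm ref}^{(r)}\|+\|g\|\le C(1+\|\mathbf e\|)$. We claim that

$$
\|\mathbf e(b)\|\le C,\qquad \|P_j-v\|\le C^N\ \text{ on }W. \tag{11}
$$

For $j=-1$, this follows from the bounds on the initial values. Let $j\ge0$ and $J=[b-h/2,b]$. Since $p_j=0$ on $J$, Lemma 2 gives $\|\mathbf e\|\le C$ on $J$, and hence $\|\zeta\|\le C$ there. Integrating the first equation in (10) and using $\|\Gamma^{-1}\|\le c$, we obtain

$$
\Big\|\int_s^b(u-v)\Big\|\le C\qquad(s\in J).
$$

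By (A2) and (9), $\|v^{(N)}(s)\|\le C^NN!$ for $|s-b|\le Dh$. Lemma 1, applied to $P_j-v=\Pi(u-v)+(\Pi v-v)$, now yields (11).

*Step 2. Whatever is measured, the input stays near $P_k$.* We claim that, for $k<i\le n$,

$$
\|u-P_k\|\le2\Lambda^{i-k}\ \text{ on }I_i,\qquad \|P_i-P_k\|\le C_1^N\Lambda^{i-k}\ \text{ on }W. \tag{12}
$$

The polynomial $P_i-P_k$ is the projection of $u-P_k$ on the second half of slot $i$. By Lemma 1, the first estimate therefore implies the second, with $C_1$ depending only on $h$ and $D$.

We prove the first estimate by induction on $i$. Since $k\le k(i)<i$, the feedback term in (7) has norm at most $\Lambda^{i-k}$. The polynomial $P_{k(i)}-P_k$ either vanishes or, by induction and (8), is bounded on $W$ by $C_1^N\Lambda^{i-1-k}\le\Lambda^{i-k}$. This proves (12). Together with (11), it gives

$$
\|P_k-v\|\le C^NE\quad\text{on }W. \tag{13}
$$

*Step 3. Proof of (i).* By (8), (12) and (13), we have $\|u-v\|\le C^NE$ on $[b,t_n)$ and $\|u-v\|\le3\Lambda E$ on $I_n$. Grönwall's lemma, applied to (10) from time $b$, gives

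$$
\|\mathbf e(t_n)\|+\|\zeta(t_n)\|\le C^NE \tag{14}
$$

and $\|\mathbf e\|\le C\Lambda E\le\Lambda^{D+1}$ on $[t_n,t_{n+1}]$. This closes the induction, so (9) holds on $[0,t_{n+1}]$. On $I_n$ we also have $\|u\|\le\|v\|+3\Lambda^D\le CN!$. Assertion (i) follows.

*Step 4. Proof of (ii).* We have $k(n)\ge k\ge n-D$. Since $k(n)$ is now a base, we may take $k=k(n)$ in Steps 1–3. The saturation level in slot $n$ is then $\Lambda E$.

On $[t_n,t]$ the function $w$ is absolutely continuous, and $w(t_n)=0$. Suppose that $\|w\|$ first reaches $1$ at some $t^*\le t$. By (14), $\|p_n^{(i)}\|\le C^NE$ for $i\le r$. Lemma 2 and (10) then give $\|\mathbf e\|+\|\zeta\|\le C^NE$ on $[t_n,t^*]$. Differentiating $\varepsilon w$, we find

$$
\varepsilon\dot w=\Gamma(u-P_k)+G,
$$

where, with $\xi=e-p_n$,

$$
G=\Gamma(P_k-v)+S\zeta+f-y_{\rm ref}^{(r)}-p_n^{(r)}+\sum_{i=0}^{r-2}\binom{r-1}{i}\lambda^{r-1-i}\xi^{(i+1)}-\dot\varepsilon w .
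$$

By (13) and the preceding bounds, $\|G\|\le C^NE$ almost everywhere on $[t_n,t^*]$. In a left neighbourhood of $t^*$ the saturation is active, so $u-P_k=-\Lambda E\,w/\|w\|$. There, (A1) and (8) give

$$
\varepsilon\,w^\top\dot w\le\|w\|\,E\,(C^N-\Lambda/c)<0 .
$$

This contradicts the definition of $t^*$.

*Step 5. Proof of (iii).* Lemma 2 for slot $n-1$ and continuity give $\|e^{(i)}(t_n)\|\le(1+\lambda)^i\varepsilon(t_n)$ for $i<r$. By (3) and $2\lambda h\le1$,

$$
\|p_n(t)\|\le\exp((1+\lambda)h)\,\varepsilon(t_n)\le\exp(2\lambda h)\,\varepsilon(t)<3\varepsilon(t).
$$

By (ii) and Lemma 2, $\|e(t)-p_n(t)\|\le\varepsilon(t)$. Hence $\|e(t)\|<4\varepsilon(t)=\psi(t)$. ∎

## Appendix B. Proofs of the positive results

### Proof of Theorem 4.1 for $\delta>\Delta$

Each loss meets at most $A$ slots. Between two losses there are at least $\lfloor\delta/h\rfloor-1\ge A+1$ clean slots. Let $D=2A+1$ and $N\ge N_0$.

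*Step 1. Every $n$ has a base $k\ge n-D$.* We use induction over the values of $q$. Assume that slot $q$ is good and that the claim holds up to $q$. This is true for $q=-1$.

Let $n>q$ be a normal slot, up to and including the next failure. Then $\max\{q,n-A-1\}$ is a base for $n$. Indeed, the condition on the anchors is immediate. If the maximum is $q$, then slot $q$ is the required good slot. Otherwise the $A+1$ slots $n-A-1,\dots,n-1$ all passed, and one of them is clean.

Moreover, if slot $n-1$ is clean or $n-1=q$, then slot $n-1$ is good. In that case $k(n)=n-1$ is itself a base for $n$.

If no normal slot after $q$ fails, we are done. Otherwise let $n_0$ be the first that does. By the last observation and Lemma 3(ii), slot $n_0-1$ or slot $n_0$ is corrupted. The corresponding run of corrupted slots ends at an index between $n_0-1$ and $n_0+A-1$. It is followed by $A+1$ clean slots, so slot $n_0+A$ is clean.

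The anchor of the alarm slots is the base $\max\{q,n_0-A-1\}$ for $n_0$. It remains a base for each alarm slot, at distance at most $2A+1$. By Lemma 3(ii), slot $n_0+A$ is good. This completes the induction, and Lemma 3(i) gives (O1).

*Step 2. The funnel.* Step 1 shows that $k(n)$ is a base for $n$ whenever slot $n-1$ is clean, in either mode. Let $t\in I_n$ be recovered. Since $3h\le\tau$, the interval $[t_{n-2},t]$ does not meet $F$. Hence $k(n-1)$ and $k(n)$ are bases for $n-1$ and $n$, respectively. Slot $n-1$ is good by Lemma 3(ii), and Lemma 3(iii) gives (O2). ∎

### Proof of Theorem 4.2(i)

*Step 1. Counting corrupted slots.* An interval of length $\ell$ meets at most $\ell/h+2$ slots. The number of corrupted slots contained in $[s,t]$ is therefore at most

$$
|F\cap[s,t]|/h+2\,\#_F(s,t). \tag{15}
$$

By (5), at most $\kappa/h+2\kappa+(\rho+2\kappa h)\ell$ of any $\ell$ consecutive slots are corrupted. By (6), there is $D_0\in\mathbb N$ such that

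$$
\text{fewer than }\theta\ell\text{ of any }\ell\ge D_0\text{ consecutive slots are corrupted.} \tag{16}
$$

Let $D=2D_0$ and $N\ge N_0$.

*Step 2. Structure of Rule A.* Let $H_n$ be $\theta n$ minus the number of failures among slots $0,\dots,n-1$, and let $H_{-1}=-\infty$. Then $k(n)=\max\{k<n: H_k<H_n\}$. Consequently,

$$
H_i\ge H_n>H_{k(n)}\qquad\text{for }k(n)<i\le n. \tag{17}
$$

In particular, slot $k(n)$ passed if $k(n)\ge0$.

Call $k<n$ *active at* $n$ if $H_i>H_k$ for all $k<i\le n$. By (17), $k(n)$ is active at $n$. If $k$ is active at $n$, then $k(i)\ge k$ for $k<i\le n$. If in addition $k\ge0$, then the anchor of slot $k$ is also active at $n$. Thus an active index $k$ is a base for $n$ as soon as one of the slots $k,\dots,n-1$ is good.

*Step 3. We have $n-k(n)\le D_0$, and $n$ has a base $k\ge n-D$.* Assume both statements for all smaller indices, so that Lemma 3 applies to them. Put $k=k(n)$ and $\ell=n-k-1$. By (17), $H_{k+1}\ge H_n$. Hence at least $\theta\ell$ of the slots $k+1,\dots,n-1$ failed.

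Let $i$ be one of these failed slots, and suppose it is clean. By Lemma 3(ii), its anchor is not good. So $k(i)\ge0$, and slot $k(i)$ is a corrupted slot that passed. Using (17) for $i$ and $\theta<1/2$, we get

$$
H_{i+1}=H_i+\theta-1\le H_{k(i)+1}+\theta-1=H_{k(i)}+2\theta-1<H_{k(i)} .
$$

Thus $k(i)$ is not active at any index greater than $i$. It follows that $k(i)\ne k$, so $k<k(i)<i$. It also follows that distinct clean failed slots have distinct anchors.

Among the slots $k+1,\dots,n-1$, the map $i\mapsto k(i)$ therefore sends the clean failed slots injectively to corrupted slots that passed. All other failed slots are corrupted themselves. So at least $\theta\ell$ of these $\ell$ slots are corrupted. By (16), $\ell<D_0$, that is, $n-k(n)\le D_0$.

Now follow the anchors $k(n),k(k(n)),\dots$ until reaching the first index $k'$ with $k'=-1$ or $n-k'\ge D_0$. This index is active at $n$, and $n-k'\le2D_0$. If $k'=-1$, it is a base. Otherwise $H_n>H_{k'}$, so fewer than $\theta(n-k')$ of the slots $k',\dots,n-1$ failed. By (16), fewer than $\theta(n-k')$ of them are corrupted. Since $2\theta<1$, one of them is good, and $k'$ is again a base.

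This completes the induction, and Lemma 3(i) gives (O1).

*Step 4. The funnel.* Let $t\in I_n$ be recovered. Then $[t_{n-1},t]$ does not meet $F$. We show that $k=k(n-1)$ is a base for $n-1$.

This is clear if $k=-1$. Otherwise fewer than $\theta(n-1-k)$ of the slots $k,\dots,n-2$ failed, so it suffices to show that at least that many are clean. If $F\cap[t_k,t]=\emptyset$, all of them are clean. If not, then $\ell:=t-t_k>\tau$. By (4), (5), (6) and (15), the clean slots among them have total length at least

$$
(\ell-2h)-(1-\sigma)\ell-2h\kappa(1+\ell)\ \ge\ \Big(\sigma-2h\kappa-\frac{2h(1+\kappa)}{\tau}\Big)\ell\ \ge\ \theta\ell .
$$

Since $\ell\ge(n-1-k)h$, the claim follows.

By Lemma 3(ii), slot $n-1$ is good. Then $k(n)=n-1$ is a base for $n$, and Lemma 3(iii) gives (O2). ∎

## Appendix C. Proofs of the impossibility results

We use systems without internal dynamics and take $y_{\rm ref}=0$. Fix a unit vector $a\in\mathbb R^m$. For a smooth function $\beta$, write $\boldsymbol\beta=(\beta,\dots,\beta^{(r-1)})$. Each proof constructs different closed-loop solutions with the same measurement, and hence with the same input.

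### Proof of Theorem 4.1 for $\delta\le\Delta$, and of Theorem 4.2(ii) for $\rho\ge1/2$

Let $F=\bigcup_{j\ge0}[2j\Delta,(2j+1)\Delta)$, and let $F'$ be its complement in $\mathbb R_{\ge0}$. Both sets belong to $\mathfrak D(\Delta,\delta)$ if $\delta\le\Delta$. For $\Delta=1$, both belong to $\mathfrak A(\rho,\kappa)$ if $\rho\ge1/2$ and $\kappa\ge2$.

Consider the system $y^{(r)}=y+u$ and the function $\beta(t)=r^{-1/2}\exp(t)\,a$. Suppose a controller satisfies (O1). Let $y$ be a global solution with $x(0)=0$, loss set $F$ and $\nu=\boldsymbol\beta$ on $F$. Then $y+\beta$ is a global solution with loss set $F'$ and $\nu=-\boldsymbol\beta$ on $F'$, because the measurements coincide. Its initial value is admissible. Since $\beta$ is unbounded, one of the two solutions is unbounded, a contradiction. ∎

### Proof of Theorem 4.2(ii) for $\sigma<\rho<1/2$

Fix any $\gamma\in(0,1]$. We use only the systems

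$$
y^{(r)}=R(t)y+d(t)+u,\qquad\|R\|_\infty,\|d\|_\infty\le\gamma,\qquad x(0)=0, \tag{18}
$$

which belong to $\Sigma_{m,r}(1)$.

*Step 1. The attack.* Choose $\ell\ge1$ and a smooth function $\mu:\mathbb R\to[0,1]$ with

$$
\mu=0\ \text{ on }(-\infty,-\ell],\qquad \mu=1\ \text{ on }[0,\infty),\qquad\|\mu^{(r)}\|_\infty\le\frac{\gamma}{4+2\psi(0)} .
$$

Choose $T>0$ and $M\in\mathbb N$ with

$$
\rho T\ge\max\Big\{\tau+\ell,\ \frac{\ell}{\rho-\sigma}\Big\},\qquad M\ge\frac2{\rho-\sigma},
$$

and let $\kappa\ge(M+2)T$. Define $F_0=\bigcup_{j\ge1}[jT-\rho T,jT)$. For $i\ge1$, define

$$
s_i=iMT,\qquad B_i=[s_i-\ell,s_i)\subseteq F_0,\qquad\beta_i(t)=(-2)^i\psi(0)\mu(t-s_i)\,a,
$$

$$
F_i=\big(F_0\cap[0,s_i)\big)\cup\big([s_i,s_{i+1})\setminus F_0\big).
$$

We have $\big||F_0\cap[s,t]|-\rho(t-s)\big|\le T$ and $\#_{F_0}(s,t)\le2+(t-s)/T$. The second part of $F_i$ consists of $M$ intervals of total length at most $MT$. Hence $F_i\in\mathfrak A(\rho,\kappa)$ for all $i\ge0$.

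Suppose a controller solves the problem. Apply it to $y^{(r)}=u$ with loss set $F_0$, where $\nu=\boldsymbol\beta_i$ on $F_0\cap[s_i,s_{i+1})$ for $i\ge1$ and $\nu=0$ elsewhere. Let $y$ be a global solution, with measurement $z$ and input $u$.

Put $y_i=y+\beta_i$. By construction, $z=x+\boldsymbol\beta_i$ on $[0,s_{i+1})\setminus F_i$. Up to time $s_{i+1}$, the signal $z$ is thus also a possible measurement of $y_i$ under the loss set $F_i$.

*Step 2. Every $t\in B_{i+1}$ is recovered for $F_i$.* The interval $[s_{i+1}-\rho T,t]$ contains $[t-\tau,t]$ and does not meet $F_i$. This gives the first condition in (4), and the second for $s\ge s_{i+1}-\rho T$.

Each period ends with its part of $F_0$, so $|F_0\cap[s,s_{i+1}]|\ge\rho(s_{i+1}-s)$. For $s_i\le s<s_{i+1}-\rho T$, we obtain

$$
|[s,t]\setminus F_i|\ge\rho(s_{i+1}-s)-\ell\ge\sigma(s_{i+1}-s)\ge\sigma(t-s).
$$

For $s<s_i$, we use $1-\rho>\sigma$ and $(\rho-\sigma)MT\ge2T\ge T+\ell$ to obtain

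$$
|[s,t]\setminus F_i|\ge(1-\rho)(s_i-s)-T+\rho MT-\ell\ge\sigma(s_{i+1}-s)\ge\sigma(t-s).
$$

*Step 3. Each $y_i$ solves a system (18) with the input $u$.* For $i=1$, take $R=0$ and $d=\beta_1^{(r)}$. Assume the claim for some $i$. By Step 1 and causality, $y_i$ is a closed-loop solution on $[0,s_{i+1})$ with loss set $F_i$. Step 2 and (O2) give

$$
\|y_i\|<\psi(0)\quad\text{on }B_{i+1}. \tag{19}
$$

On $B_{i+1}$ we have

$$
y_{i+1}(t)=y_i(t)-(-2)^i\psi(0)\big(1+2\mu(t-s_{i+1})\big)a,
$$

so $\|y_{i+1}\|\ge(2^i-1)\psi(0)$ there. Set

$$
R=\frac{\beta_{i+1}^{(r)}\,y_{i+1}^\top}{\|y_{i+1}\|^2}\ \text{ on }B_{i+1},\qquad R=0\ \text{ elsewhere}.
$$

Then $\|R\|_\infty\le2^{i+1}\|\mu^{(r)}\|_\infty/(2^i-1)\le\gamma$. Since $\beta_{i+1}^{(r)}$ vanishes outside $B_{i+1}$, we have $y_{i+1}^{(r)}=Ry_{i+1}+u$. This proves the claim for $i+1$.

*Step 4. Conclusion.* Estimate (19) now holds for every $i$. It gives $\|y\|=\|y_i-\beta_i\|\ge(2^i-1)\psi(0)$ on $B_{i+1}$. So $y$ is unbounded, which contradicts (O1). ∎

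### Proof of Proposition 4.3

Choose a smooth unbounded function $\beta$ that vanishes near $0$ and has its support in $F$. Let $\nu=\boldsymbol\beta$, and let $y$ be a global closed-loop solution of $y^{(r)}=u$. For each finite $\omega$, the function $y+\beta$ is a closed-loop solution on $[0,\omega)$ without losses, for the bounded disturbance that equals $\beta^{(r)}$ on $[0,\omega)$ and zero afterwards. Hence $\|y(t)+\beta(t)\|<\psi(0)$ for all $t\ge\tau$, and $y$ is unbounded. ∎

## References

1. T. Berger and L. Lanza, Funnel control of linear systems with arbitrary relative degree under output measurement losses, *IMA J. Math. Control Inform.* 40 (2023), 691–713.
2. A. Ilchmann, E. P. Ryan and C. J. Sangwin, Tracking with prescribed transient behaviour, *ESAIM Control Optim. Calc. Var.* 7 (2002), 471–493.
3. T. Berger, A. Ilchmann and E. P. Ryan, Funnel control – a survey, arXiv:2310.03449.
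4. C. De Persis and P. Tesi, Input-to-state stabilizing control under denial-of-service, *IEEE Trans. Automat. Control* 60 (2015), 2930–2944.
5. S. Feng and P. Tesi, Resilient control under denial-of-service: robust design, *Automatica* 79 (2017), 42–51.
6. J. Schaa and T. Berger, Event-triggered funnel control for output reference tracking of unknown nonlinear systems, arXiv:2610.22153.
7. T. Berger, Fault-tolerant funnel control for uncertain linear systems, *IEEE Trans. Automat. Control* 66 (2021), 4349–4356.
8. H. Fawzi, P. Tabuada and S. Diggavi, Secure estimation and control for cyber-physical systems under adversarial attacks, *IEEE Trans. Automat. Control* 59 (2014), 1454–1467.
9. I. Jovanov and M. Pajic, Relaxing integrity requirements for attack-resilient cyber-physical systems, arXiv:1707.02950.
10. S. Chen, F. Koehler, A. Moitra and M. Yau, Kalman filtering with adversarial corruptions, arXiv:2111.06395.
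11. L. Shao, W. Sun and L. Ding, Adaptive fixed-time control with prescribed performance for nonlinear networked control systems under deception attacks, *Nonlinear Anal. Model. Control* 31 (2026), 585–600.
12. N. Hopfe, A. Ilchmann and E. P. Ryan, Funnel control with saturation: linear MIMO systems, *IEEE Trans. Automat. Control* 55 (2010), 532–538.
13. R. W. Brockett and D. Liberzon, Quantized feedback stabilization of linear systems, *IEEE Trans. Automat. Control* 45 (2000), 1279–1289.
14. U. Feige, P. Raghavan, D. Peleg and E. Upfal, Computing with noisy information, *SIAM J. Comput.* 23 (1994), 1001–1018.
15. L. J. Schulman, Coding for interactive communication, *IEEE Trans. Inform. Theory* 42 (1996), 1745–1756.
16. L. Demanet and A. Townsend, Stable extrapolation of analytic functions, *Found. Comput. Math.* 19 (2019), 297–331.
17. A. Ilchmann, E. P. Ryan and P. Townsend, Tracking with prescribed transient behavior for nonlinear systems of known relative degree, *SIAM J. Control Optim.* 46 (2007), 210–230.
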